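# How Many Goals Stay Out of Reach? A Three-Fifths Law for Fixed Goal Features in Random Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

KERL replaces the learned goal encoder of contrastive RL by $m$ fixed random Fourier features. We determine how much any other fixed features, or a deeper critic, could improve on this choice in a uniformly random $n\times n$ maze without cycles. We consider memoryless actors that take a softmax or argmax of scores affine in the goal features, as the maximizers of KERL's objectives do. All bounds below hold with overwhelming probability and up to powers of $\log n$. For $m$ up to $n^{5/4}$, every fixed encoder and every critic fail on an $m^{-3/5}$ fraction of tasks, even in episodes of $n^{5/2}$ steps. The exponent is sharp. With multiscale Gaussian random Fourier features, there is a critic whose greedy actor takes shortest paths to all but an $m^{-3/5}$ fraction of goals, and to all goals once $m$ exceeds $n^{5/4}$. An encoder fitted to the maze needs only three features. These results concern what a critic can represent, and do not analyze training.

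## 1 Introduction

Several goal-conditioned RL methods choose actions by comparing a state-action representation with a goal representation. Contrastive RL (Eysenbach et al., 2022) learns both. KERL (Anonymous, 2026) fixes the second in advance, using random Fourier features (Rahimi & Recht, 2007) at several bandwidths, and obtains large gains by deepening the network that computes the first.

The KERL paper bounds the error in approximating its kernel by $O(m^{-1/2})$ and lists the dependence on the kernel and feature count among its limitations. Kernel error does not tell us how often the agent reaches its goal. It leaves open whether better features or more depth could make a small fixed encoder as good as a learned one. We settle this representational question for uniformly random mazes without cycles.

Our first contribution (Sec. 3) is a lower bound for every encoder chosen independently of the maze. The critic may be an arbitrary table built with full knowledge of the maze, so the bound holds at any depth. Up to logarithms, a softmax or greedy actor fails with probability at least $m^{-3/5}$ when $m\le n^{5/4}$ and episodes last at most $n^{5/2}$ steps.

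Our second contribution (Sec. 4) is a matching construction. KERL's multiscale features, with bandwidths ranging from $1/n$ to $n$, admit a critic that attains this rate. So no other fixed encoder improves the exponent.

| Goal encoder | Best representable failure rate | Features needed for no failures |
|---|---|---|
| Any fixed encoder | at least $m^{-3/5}$ | at least $n^{5/4}$ |
| Multiscale random Fourier features | at most $m^{-3/5}$ | at most $n^{5/4}$ |
| Fitted to the maze (classical) | $0$ for $m\ge3$ | at most $3$ |

Table 1: **Summary.** The first two rows omit powers of $\log n$ and use the ranges of Corollary 4.2.

App. A discusses related work, and App. B contains the proofs.

## 2 Goal Reaching with Fixed Features

**Problem setting.** Let $n=2^L$. States and goals are the cells of $V=\{0,\dots,n-1\}^2$. The maze $T$ is a uniformly random spanning tree of the grid graph on $V$. The actions are Up, Right, Down, Left and Stay. A move succeeds if it follows an edge of $T$, and otherwise leaves the agent in place.

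The start and the goal are independent and uniform on $V$. For a given maze, $\mathrm{Fail}_H(\pi)$ is the probability that the policy $\pi(a\mid s,g)$ does not visit its goal within $H$ steps.

**Actors.** An encoder is a map $\mathbf z:V\to\mathbb R^m$. It is *fixed* if it is independent of $T$. It may be random and may depend on $n$. Let $\Pi(\mathbf z)$ be the closure of the set of policies

$$\pi(a\mid s,g)\propto\exp\big(\langle w(s,a),\mathbf z(g)\rangle+\beta(s,a)\big),\tag{1}$$

where $w$ and $\beta$ are arbitrary.

Given a critic $\mu(s,a)\in\mathbb R^m$, KERL's two scores (its Eq. 9, with finitely many features) are

$$\langle\mu(s,a),\mathbf z(g)\rangle\qquad\text{and}\qquad-\|\mu(s,a)-\mathbf z(g)\|_2^2.\tag{2}$$

Maximizing either score with an entropy bonus at each $(s,g)$ gives a policy of the form (1), because $\|\mathbf z(g)\|_2^2$ does not depend on the action. The closure contains the greedy actors with uniform tie-breaking.

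**Goals ahead.** Deleting an edge of $T$ splits $V$ into two *sides*. If action $a$ moves from $s$ along an edge, let $S(s,a)$ be the side that does not contain $s$. Put $S(s,\mathrm{Stay})=\{s\}$, and $S(s,a)=\emptyset$ for a blocked move. For each $s$ these sets partition $V$, and $a$ is optimal for every goal in $S(s,a)$.

**Conventions.** Distances $|x-y|$ and closed balls $B(x,r)$ use the sup norm of the plane. Distances to an edge are measured from its midpoint. A *dyadic* number is a power of two in $[1,n]$. The letters $c,C$ denote positive absolute constants, and $n$ exceeds an absolute constant.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cL^2}$. We freely intersect polynomially many such events.

## 3 A Lower Bound for Every Fixed Encoder

### 3.1 The goals ahead cannot be compressed

Call an edge of $T$ *central* if it lies within $n/8$ of $(n/2,n/2)$ and each of its sides contains a cell farther than $n/25$ from it.

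**Proposition 3.1.** *Let $1\le b\le n^{5/4}L^{-20}$, and let $\mathcal F$ be a family of at most $2^b$ subsets of $V$, independent of $T$. W.o.p. there is a set $U\subset V$ with $|U|\le L^6n^2b^{-3/5}$ such that*

$$|(S\triangle F)\cap U|\ge L^{-29}n^2b^{-3/5}$$

*for every $F\in\mathcal F$ and every side $S$ of every central edge.*

The proof is in App. B.3. Informally, the wall between the two sides has dimension $5/4$. At resolution $r$ it carries about $(n/r)^{5/4}$ bits and leaves a fraction $(r/n)^{3/4}$ of the cells undecided. Eliminating $r$ gives $b^{-3/5}$.

The common set $U$ matters for what follows. It forces the errors made at different edges to fall on the same goals.

### 3.2 Can a longer episode help?

A stochastic actor can recover from a wrong turn, so errors at one state need not cause failure. We show that many goals are misjudged along a large part of a long corridor, which slows the agent to about the speed of a random walk.

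**Theorem 3.2.** *Let $\mathbf z$ be a fixed encoder with $1\le m\le n^{5/4}L^{-22}$, and let $H\le n^{5/2}L^{-80}$. W.o.p., every $\pi\in\Pi(\mathbf z)$ satisfies*

$$\mathrm{Fail}_H(\pi)\ge L^{-60}\,m^{-3/5}.$$

See App. B.4 for the proof. No bound on the norm, smoothness or precision of the features or the critic is assumed.

### 3.3 Can a better decoder help?

KERL's Alg. 2 reconstructs a goal distribution from the critic's output. One might hope to escape Theorem 3.2 by acting on such a reconstruction. For deterministic actors reading a finite-precision output, the same exponent applies to every decoder.

**Theorem 3.3.** *Let $1\le b\le n^{5/4}L^{-22}$. For each state $s$, fix a list of at most $2^b$ maps from goals to actions, independently of $T$. W.o.p., every deterministic memoryless policy that uses a listed map at each state satisfies $\mathrm{Fail}_\infty(\pi)\ge L^{-60}b^{-3/5}$.*

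The proof is in App. B.5. A fixed rule that reads $s$, $g$ and the vectors $\mu(s,\cdot)$, stored with $O(\log n)$ bits per coordinate, has $b=O(m\log n)$.

## 4 Attaining the Bound

### 4.1 Multiscale random Fourier features

We sample features as in KERL's Alg. 1, with the $2L+1$ powers of two in $[1/n,n]$ as bandwidths. Independently for each $i\le m$, draw a uniform bandwidth $\sigma_i$, a frequency $\omega_i\sim\mathcal N(0,\sigma_i^{-2}I)$ and a uniform phase $\theta_i\in[0,2\pi]$. Set

$$\mathbf z_i(g)=\sqrt{2/m}\,\cos(\omega_i^\top g+\theta_i).\tag{3}$$

**Theorem 4.1.** *Let $m\ge1$ and let $\mathbf z$ be given by (3). W.o.p. there are a critic $\mu$ and a set of at most $L^{18}n^2m^{-3/5}$ exceptional goals with the following property. For either score in (2), the greedy actor takes the shortest path from every start to every non-exceptional goal, and then stays there. If $m\ge L^{12}n^{5/4}$, there are no exceptional goals.*

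The construction is in App. B.6. On the coordinates of each bandwidth, $\mu(s,a)$ is a multiple of the mean embedding of a set of goals in $S(s,a)$. Wide kernels cover the interior of $S(s,a)$, and narrow kernels cover the cells near its wall.

Shortest paths have fewer than $n^2$ steps, so Theorems 3.2 and 4.1 give the following law.

**Corollary 4.2.** *Let $1\le m\le n^{5/4}L^{-22}$ and $n^2\le H\le n^{5/2}L^{-80}$. For the features (3), w.o.p.*

$$L^{-60}m^{-3/5}\le\min_{\pi\in\Pi(\mathbf z)}\mathrm{Fail}_H(\pi)\le L^{18}m^{-3/5}.$$

*The left inequality holds w.o.p. for each fixed encoder of dimension $m$.*

### 4.2 What does fitting the encoder buy?

For comparison, we restate interval routing (Santoro & Khatib, 1985) in terms of inner products.

**Proposition 4.3.** *For every maze $T$ there are an encoder $\mathbf z:V\to\mathbb R^3$ and a critic, both depending on $T$, whose greedy inner-product actor is optimal for all starts and goals.*

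See App. B.7. With $N=n^2$ cells, fixing the encoder therefore raises the dimension needed for optimal behavior from at most $3$ to $N^{5/8}$, up to logarithms.

## 5 Conclusion

In uniformly random tree mazes, and within the ranges of Corollary 4.2, the best failure rate representable with $m$ fixed goal features is $m^{-3/5}$ up to logarithms. Multiscale random Fourier features attain it. Changing the fixed kernel or deepening the critic cannot improve the exponent, while fitting the encoder to the maze removes the obstruction.

**Limitations.** The logarithmic factors are large and unoptimized, so the results identify exponents and make no numerical prediction for JaxGCRL. Theorem 4.1 does not show that KERL's regression finds the critic we construct. Theorem 3.2 covers exact maximizers of the actor objective. It does not cover actors with memory, or actor networks that acquire more information about the maze than the scores contain. Our mazes have no cycles.

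## AI Use Statement

The results and text were produced by an AI system. The proofs have not been machine-checked.

## Reproducibility Statement

There are no experiments. App. B.1 states the published results on spanning trees and random walks that the proofs use.

## A Related Work

**Dimension of representations.** Ben-David et al. (2002) and Kamath et al. (2020) study the limits of fixed embeddings for classification. Touati & Ollivier (2021) give navigation examples solved by very small representations. Gokhale et al. (2026) bound the dimension of reachability embeddings fitted to a graph. Counting halfspaces, as we do, is standard in this literature. We know of no earlier matching bounds on the goal-reaching failure rate of fixed features in random mazes.

**Random features.** KERL's approximation guarantee rests on Sriperumbudur & Szabó (2015). Quadrature features can approximate smooth kernels faster (Dao et al., 2017), and Theorem 3.2 applies to them too. Approximating a sum of separated bumps with nearly as few random frequencies as bumps is an idea from compressed sensing (Tang et al., 2013). We apply it to a truncated Whitney decomposition of the goals ahead.

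**Compact routing.** Fitted and fixed encoders parallel labeled and name-independent routing (Santoro & Khatib, 1985; Abraham et al., 2006; Chechik et al., 2026). Name-independent schemes usually face adversarial names and may rewrite packet headers. Here names are planar coordinates, the graph is random, and the agent has no memory.

**Spanning trees.** The exponents $5/4$ and $3/4$ are due to Kenyon (2000), with up-to-constants estimates by Lawler (2014). The tail bounds we need are due to Barlow & Masson (2010). Running Wilson's algorithm along successively finer nets follows Schramm (2000) and Barlow & Masson (2011), and App. B.2 consists of routine consequences of these works. The new steps are Proposition 3.1, its conversion into a bound on travel time, and the matching critic.

## B Proofs

### B.1 Published tools

A *wired tree* on a lattice square is a uniform spanning tree of the graph obtained by merging all points outside the square into a root. Its *branch* $\Gamma_x$ is the path from $x$ to the root.

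**(T1) Wilson's algorithm** (Wilson, 1996). Start from a root. Repeatedly choose a vertex, run a random walk from it until it hits the current tree, and add the loop erasure. The result is a uniform spanning tree, even if the vertices are chosen adaptively. Using both endpoints of an edge $e$ as the root gives $T$ conditioned on $e\in T$.

**(T2) Duality and domination** (Feder & Mihail, 1992; Lyons & Peres, 2016, Ch. 10). The duals of the grid edges outside $T$ form a wired tree $W$ on the square of inner faces.

For $e\in T$ with dual edge $xy$, call the path from $x$ to $y$ in $W$ the *cut* of $e$. It consists of initial segments of $\Gamma_x$ and $\Gamma_y$. Together with $xy$, it is the cycle dual to the grid edges that join the two sides of $e$.

Also, a wired tree on $V$ can be coupled with $T$ so that all its edges inside $V$ belong to $T$.

**(T3) Random walk estimates** (Lawler & Limic, 2010, Secs. 6.3 and 6.8). Let $1\le r\le R$.

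- A $[0,1]$-valued function harmonic on $B(x,R)$ oscillates by at most $Cr/R$ on $B(x,r)$.
- (Beurling estimate.) Suppose a connected set meets both $B(x,r)$ and the complement of $B(x,R)$. Then simple random walk from $x$ leaves $B(x,R)$ before hitting the set with probability at most $C(r/R)^{1/2}$.

Fix $K$ so that the last bound is at most $1/2$ when $R=Kr$. The Beurling estimate also holds for the walk on $V$. Up to holding steps, that walk is the image of the planar walk under a 1-Lipschitz folding map that fixes $V$.

**(T4) Length of loop-erased walk.** Let $\Gamma$ be the loop erasure of a walk from $x$ stopped on leaving a finite set $D\subset\mathbb Z^2$. Let $R\ge1$ be an integer and $\lambda>0$.

1. If every point of $D'\subset D$ is within $R$ of an infinite path in $\mathbb Z^2\setminus D$, then $\Pr(|\Gamma\cap D'|>\lambda R^{5/4})\le2e^{-c\lambda}$.
2. If $D$ contains the lattice points of $B(x,4R)$, then $\Gamma$ leaves $B(x,R)$ in fewer than $R^{5/4}/\lambda$ steps with probability at most $Ce^{-c\lambda^{2/3}}$.

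These follow from Barlow & Masson (2010, Thms. 5.8 and 6.7, Cor. 3.4); see also their 2011 paper, Thm. 2.2. They are stated there for Euclidean balls, in terms of the mean length $G(R)$. Our forms follow by inclusion of balls and $G(R)\asymp R^{5/4}$ (Lawler, 2014; see also Barlow et al., 2017).

### B.2 Geometry of the maze

For dyadic $r$, the *net* $N_r$ of a square consists of the points whose coordinates, measured from the lower left corner, are multiples of $r$. For a rooted tree, let $A_r$ be the union of the root and the paths from $N_r$ to the root. All wired trees below are on squares of side $n$ or $n-1$.

**Lemma B.1.** *Consider a wired tree, or $T$ conditioned to contain $e$ and rooted at its endpoints. Given $A_r$, a walk from any $x$ stopped at $A_r$ stays in $B(x,L^2r)$ w.o.p. Hence, w.o.p., for all $x$ and dyadic $r$ the tree path from $x$ to $A_r$ lies in $B(x,L^2r)$.*

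*Proof.* Assume $L^2r<n$, since otherwise the claim is trivial. Together with the outside of the square, or with $e$, the set $A_r$ is connected and has diameter at least $n/2$. It comes within $r$ of every point.

By (T3), from any position the walk is stopped with probability at least $1/2$ before moving farther than $Kr$. To leave $B(x,L^2r)$ it must survive $\lfloor L^2/(K+1)\rfloor$ such trials. The second claim follows from (T1). ∎

**Lemma B.2.** *W.o.p. a wired tree has the following properties.*

*(a) Each branch has at most $CL^2R^{5/4}$ vertices in any ball of radius $R\ge1$.*

*(b) For each integer $r\ge1$ and each $y$ farther than $4r$ from the outside, $\Gamma_y$ visits at least $r^{5/4}L^{-3}$ vertices before leaving $B(y,r)$.*

*(c) $|A_r|\le L^5n^2r^{-3/4}$ for every dyadic $r$.*

*Proof.* (a) It suffices to treat integers $R\le n$. For each pair $x,y$, run (T1) from $y$ and then from $x$. Apply (T4.1) in the square minus $\Gamma_y$, with $\lambda=L^2$. W.o.p., $\Gamma_x\setminus\Gamma_y$ has at most $CL^2R^{5/4}$ vertices in $B(y,2R)$. Given a branch and a ball of radius $R$, take $y$ to be the last non-root vertex of the branch in the ball.

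(b) Apply (T4.2) with $\lambda=L^3$.

(c) The set $A_r$ consists of one branch, $A_n$, and the paths from $N_\rho$ to $A_{2\rho}$ for dyadic $\rho\in[r,n/2]$. By Lemma B.1 and (a),

$$|A_r|\le\sum_{\rho\ge r}(n/\rho)^2\,CL^2(L^2\rho)^{5/4}\le CL^{9/2}n^2r^{-3/4}.\qquad∎$$

Call a cell $g$ *$(t,R)$-ambiguous* if some edge of $T$, with an endpoint at distance at least $R$ from $g$, has cells of $B(g,t)$ on both its sides.

**Lemma B.3.** *W.o.p. the following hold.*

*(a) For $1\le t\le R$, any ball of radius $R$ contains at most $CL^5R^{5/4}t^{3/4}$ cells within $t$ of any given cut.*

*(b) For $t\ge1$ and $1\le R\le n$, at most $L^{10}n^2(t/R)^{3/4}$ cells are $(t,R)$-ambiguous.*

*Proof.* Let $X$ be a union of branches of $W$, and let $1\le t\le R$. We claim that

$$\#\{g\in V\cap B(x,R):\operatorname{dist}(g,X)\le t\}\le CL^3t^{3/4}\,|X\cap B(x,4R)|+CRt.\tag{4}$$

At most $CRt$ cells of the ball lie within $10t$ of the boundary of the square. Every other counted cell is within $t$ of some $y\in X$. Since $\Gamma_y\subset X$, Lemma B.2(b) gives $t^{5/4}L^{-3}$ vertices of $X$ within $3t$ of that cell. Each vertex serves at most $Ct^2$ cells, which proves (4).

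A cut lies in two branches, so (a) follows from (4) and Lemma B.2(a).

Part (b) is trivial unless $R\ge L^{13}t$. In that case choose a dyadic $r$ with $R/8\le L^2r\le R/4$. Suppose $e$ makes $g$ ambiguous. The cells of $B(g,t)$ form a connected set, so the cut of $e$ has a non-root vertex $y$ within $2t$ of $g$. This vertex lies on $\Gamma_x$, where $x$ is an endpoint of the dual of $e$, and $|x-y|>L^2r$. Lemma B.1 gives $y\in A_r$.

Apply (4) to $A_r$ on the whole square. By Lemma B.2(c), the number of ambiguous cells is at most

$$CL^8t^{3/4}n^2(R/L^2)^{-3/4}+Cnt\le L^{10}n^2(t/R)^{3/4}.\qquad∎$$

From now on, put $\eta=n/128$.

**Lemma B.4.** *W.o.p. the following hold.*

*(a) $T$ contains a path of at least $n^{5/4}L^{-4}$ edges, all central.*

*(b) The cut of every central edge $e$ contains at least $\eta^{5/4}L^{-3}$ vertices of one branch, all at distance between $\eta$ and $3\eta+1$ from $e$.*

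*Proof.* (a) Couple a wired tree on $V$ with $T$ as in (T2). Let $o=(n/2,n/2)$, and let $y$ be the first vertex of $\Gamma_o$ at distance $8\eta$ from $o$. Follow $\Gamma_y$ until it leaves $B(y,\eta)$. This path lies in $T$ and is long enough by Lemma B.2(b). Each of its edges is at distance between $7\eta-1$ and $9\eta+1$ from $o$, and separates $o$ from a boundary cell. So each is central.

(b) If the cut stayed within $5\eta$ of $e$, its dual cycle would enclose one side of $e$. That side would lie within $5\eta<n/25$ of $e$, contradicting centrality. Thus one of the two initial segments forming the cut goes farther than $5\eta$. Apply Lemma B.2(b), with radius $\eta$, to its first vertex at distance at least $2\eta$ from $e$. ∎

### B.3 Proof of Proposition 3.1

Condition on $\mathcal F$. Choose a dyadic $r$ with $bL^{10}\le(n/r)^{5/4}<3bL^{10}$, so that $L^8/3\le r\le nL^{-8}$. Set

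$$R=L^2r,\qquad\ell=rL^{-6}.$$

Let $U$ be the set of $(4R,\eta/4)$-ambiguous cells. By Lemma B.3(b),

$$|U|\le CL^{23/2}n^2(r/n)^{3/4}\le L^6n^2b^{-3/5}.$$

Fix a grid edge $e=u_0u_1$ within $n/8$ of the center. It suffices to bound the probability that $e$ is central and the conclusion fails for $e$. We use Lemmas B.2–B.4 unconditionally, and make all other estimates conditionally on $e\in T$.

Give a cell *color* $i$ if it lies on the side of $u_i$. Generate $A=A_r$ by (T1), rooted at $\{u_0,u_1\}$, starting walks from $N_n,N_{n/2},\dots,N_r$ in that order. The part $A^i$ of color $i$ is connected and contains $u_i$. Let $h(x)$ be the probability that a walk from $x$ first hits $A$ in $A^1$.

We will find many separated balls on which $h$ is bounded away from $0$ and $1$, and then show that the colors in different balls behave independently.

**Step 1: many places see both colors.** Call $y$ *split* if $B(y,R+1)$ meets both $A^0$ and $A^1$. As a function of $A$, choose a maximal $10R$-separated set $Y$ of split cells at distance between $\eta/2$ and $4\eta$ from $e$.

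Suppose $e$ is central. Each vertex given by Lemma B.4(b) is next to two adjacent cells of opposite colors. By Lemma B.1, each of these cells is within $R$ of the part of $A$ with its own color. Both cells are therefore split, and the vertex lies within $11R$ of $Y$. Lemma B.2(a) now gives

$$|Y|\ge\frac{c\,n^{5/4}L^{-3}}{L^2R^{5/4}}\ge c\,bL^{5/2}\ge bL^2.\tag{5}$$

**Step 2: the colors rarely come very close.** Call $x$ *tight* if $B(x,\ell)$ meets both $A^0$ and $A^1$. We claim that w.o.p., for every $y\in Y$, the tight cells of $B(y,2R)$ are covered by $CL^7$ balls of radius $C\ell$.

A position of one of the walks is a *near miss* if it is within $2\ell$ of the previously built forest and at distance at least $\eta/4$ from $e$. Each walk adds only one color. So for a tight $x\in B(y,2R)$, two witnesses of opposite colors in $B(x,\ell)$ were added by different walks, and the later witness is a near miss.

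Each component of the forest reaches an endpoint of $e$. By (T3), a walk at a near miss is thus stopped with probability at least $1/2$ before moving farther than $2K\ell$. By the strong Markov property, w.o.p. the near misses of each walk are covered by $L^2$ balls of radius $2K\ell$.

By Lemma B.1, w.o.p. each walk started at the stage $N_\rho$ stays within $2L^2\rho$ of its start. Since $\rho\ge r$, at most $CL^4$ walks of that stage meet $B(y,3R)$. There are at most $L+1$ stages, and the claim follows.

**Step 3: undecided balls.** If $x\in B(y,2R)$ is not tight, then $h$ oscillates by at most $CL^{-1/4}$ on $B(x,\ell/L)$. There are two cases.

- If $B(x,\ell/\sqrt L)$ misses $A$, then $h$ is harmonic there, and the first estimate of (T3) applies.
- If that ball meets $A^i$, then $B(x,\ell)$ misses $A^{1-i}$. The Beurling estimate, with radii $2\ell/\sqrt L$ and $\ell/2$, gives $|h-i|\le CL^{-1/4}$ on $B(x,\ell/L)$.

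Consider the $R$ square circuits $\{x:|x-y|=t\}$ with integer $t\in(R,2R]$. By Step 2, at most $CL^7\ell=CR/L$ of them contain a tight cell. Choose one that does not.

Both $A^0$ and $A^1$ connect $B(y,R+1)$ to $e$, so both meet this circuit. Along it, $h$ takes the values $0$ and $1$. Since $\ell/L\ge1$, it changes by $o(1)$ at each step. Hence some cell $x_y$ of the circuit has $h(x_y)=1/2+o(1)$, and

$$1/4\le h\le3/4\quad\text{on }B(x_y,\ell/L).\tag{6}$$

Choose the $x_y$ as functions of $A$. They are at least $6R$ apart. Every cell $g$ of the balls in (6) belongs to $U$, since $B(g,4R)\supset B(y,R+1)$ and $g$ is at least $\eta/4$ from the endpoints of $e$.

**Step 4: no listed set predicts the colors.** Condition on an $A$ satisfying (5) and (6). Fix an integer vector $v$ with $|v|\le\ell/L$. Run independent walks from the cells $x_y+v$, $y\in Y$, until they hit $A$. The colors they hit are independent, and each takes either value with probability at least $1/4$.

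By Hoeffding's inequality, a fixed prediction of these colors makes fewer than $|Y|/8$ errors with probability at most $e^{-|Y|/32}$. A union bound over $\mathcal F$ and the two sides of $e$ costs at most $2^{b+1}e^{-bL^2/32}\le e^{-cL^2}$.

By Lemma B.1, w.o.p. each walk stays within $R$ of its start, so the walks are disjoint. Use them as the next walks in (T1). On this event, the colors they hit are the true colors of the cells $x_y+v$. Thus w.o.p., for every $F\in\mathcal F$ and either side $S$, at least $|Y|/8$ of these cells lie in $S\triangle F$.

This last event depends only on $T$, so we may intersect it over all $v$. There are at least $(\ell/L)^2$ vectors $v$, and the cells $x_y+v$ are all distinct. Therefore

$$|(S\triangle F)\cap U|\ge\tfrac18r^2L^{-14}\,bL^2\ge c\,L^{-28}n^2b^{-3/5}\ge L^{-29}n^2b^{-3/5}.\qquad∎$$

Taking $\mathcal F=\{\emptyset\}$ and $b=1$ shows that w.o.p.

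$$\text{each side of each central edge has at least }n^2L^{-29}\text{ cells.}\tag{7}$$

### B.4 Proof of Theorem 3.2

Condition on $\mathbf z$. Let $\mathcal F$ consist of the sets $\{g:\langle w,\mathbf z(g)\rangle+\beta>0\}$. This family has VC dimension at most $m+1$, so Sauer's lemma gives

$$|\mathcal F|\le(n^2+1)^{m+1}\le2^b,\qquad b=6mL.$$

Work on the events of Proposition 3.1, Lemma B.4 and (7). Put $\Delta=L^{-29}n^2b^{-3/5}$, so that $|U|\le L^{35}\Delta$. Since $\mathrm{Fail}_H$ is continuous in $\pi$, we may assume that $\pi$ has the form (1).

**A potential along the corridor.** Let $v_0,\dots,v_\Lambda$ be the path of Lemma B.4(a), with $\Lambda\ge n^{5/4}L^{-4}$ and edges $e_i=v_{i-1}v_i$. Let $S_i$ be the side of $e_i$ containing $v_i$. Let $v_{p(g)}$ be the path vertex closest to $g$ in $T$. Then $g\in S_i$ exactly when $p(g)\ge i$.

Assign potentials to the edges by $\Phi_1=0$ and

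$$\Phi_{i+1}(g)-\Phi_i(g)=\log\frac{\pi(\text{move to }v_{i+1}\mid v_i,g)}{\pi(\text{move to }v_{i-1}\mid v_i,g)}.$$

The softmax normalizers cancel, so each $\Phi_i$ is affine in $\mathbf z(g)$. Consequently

$$F_{ij}=\{g:\Phi_j(g)>\Phi_i(g)\}\in\mathcal F,$$

however many states lie between the two edges.

**Many goals are misjudged many times.** Let $J=\lfloor\Lambda L^{-36}\rfloor$. Let $\mathcal P$ be the set of pairs $1\le i<j\le\Lambda$ with $j-i\le J$, so that $|\mathcal P|\ge\Lambda J/2$. Say that $(i,j)$ *misjudges* $g$ if $g\in S_i\triangle F_{ij}$.

Each pair misjudges at least $\Delta$ goals of $U$. Goals of $U$ misjudged by fewer than $|\mathcal P|L^{-35}/2$ pairs account for at most $\Delta|\mathcal P|/2$ of these incidences. Hence at least $\Delta/2$ goals are each misjudged by at least $\Lambda JL^{-35}/4$ pairs.

Fix such a goal $g$. At most $J^2\le\Lambda JL^{-36}$ pairs satisfy $i\le p(g)<j$. Every other pair that misjudges $g$ is of one of two types:

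1. $j\le p(g)$ and $\Phi_i(g)\ge\Phi_j(g)$;
2. $p(g)<i$ and $\Phi_j(g)>\Phi_i(g)$.

In both types, the edge farther from $g$ has potential at least that of the nearer edge. One type contains at least

$$\Lambda JL^{-35}/16\ge n^{5/2}L^{-79}/32\ge H$$

pairs. For type 1, take any start $s_0\notin S_1$. For type 2, take any $s_0\in S_\Lambda$. By (7), there are at least $n^2L^{-29}$ such starts. The tree path from $s_0$ to $g$ contains both edges of every pair of the chosen type.

**Misjudged goals take long to reach.** Record only the agent's moves along this tree path. All action probabilities are positive, so excursions off the path return almost surely. The recorded moves form a birth–death chain that reflects at $s_0$.

Let $\kappa_1,\dots,\kappa_d$ be its edge conductances, in order from $s_0$ to $g$. The ratio of consecutive conductances is the ratio of the forward and backward action probabilities. On the corridor edges, the conductances are therefore proportional to $e^{\Phi_i(g)}$. The number $\tau$ of recorded moves needed to reach $g$ satisfies the standard birth–death formula

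$$\mathbb E\tau=\sum_{j=1}^d\frac{\kappa_j+2\sum_{i<j}\kappa_i}{\kappa_j}\ \ge\ 2\,\#\{i<j:\kappa_i\ge\kappa_j\}\ \ge\ 2H.$$

The expected remaining time is largest at $s_0$. Since $\tau^2\le2\sum_{0\le t<\tau}(\tau-t)$, the Markov property gives $\mathbb E\tau^2\le2(\mathbb E\tau)^2$. The Paley–Zygmund inequality then gives $\Pr(\tau>H)\ge1/8$.

The actual travel time is at least $\tau$. Averaging over starts and goals,

$$\mathrm{Fail}_H(\pi)\ge\frac18\,L^{-29}\,\frac{\Delta}{2n^2}\ge L^{-60}m^{-3/5}.\qquad∎$$

### B.5 Proof of Theorem 3.3

Let $\mathcal F$ contain the preimage of every action under every listed map. Then $|\mathcal F|\le5n^22^b\le2^{4bL}$.

Take a central edge $uv$, which exists by Lemma B.4. Let $S$ be the side containing $v$, and let $F\in\mathcal F$ be the set of goals for which the policy moves from $u$ to $v$. Proposition 3.1 gives

$$|S\triangle F|\ge L^{-29}n^2(4bL)^{-3/5}\ge2.$$

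If $g\in S\setminus F$, an agent starting outside $S$ never enters $S$. If $g\in F\setminus S$, an agent starting in $S$ never leaves $S\cup\{u\}$. By (7), each goal of $S\triangle F$ other than $u$ is thus never reached from at least $n^2L^{-29}$ starts. Hence

$$\mathrm{Fail}_\infty(\pi)\ge\tfrac12L^{-58}(4bL)^{-3/5}\ge L^{-60}b^{-3/5}.\qquad∎$$

### B.6 Proof of Theorem 4.1

We may assume $m\ge L^{13}$, since otherwise all goals may be declared exceptional. Put $\delta=(L^{10}/m)^{4/5}\le L^{-2}$. Fix a maze satisfying Lemma B.3, and write $k_\sigma(x,y)=\exp(-\|x-y\|_2^2/(2\sigma^2))$.

**Choosing the centers.** Fix $(s,a)$, let $S=S(s,a)$, and let $d_S(x)=\operatorname{dist}(x,V\setminus S)$. For dyadic $r$, let $P_r$ consist of the $y\in N_r\cap S$ such that

$$|y-s|\le r/\delta,\qquad d_S(y)\le4Lr,\qquad\text{and, if }r\ge2,\quad d_S(y)>Lr.$$

Suppose $a$ moves along an edge. The $r\times r$ blocks with lower left corners in $P_r$ are disjoint. They lie in $B(s,2r/\delta)$ and within $6Lr$ of the cut of that edge. Lemma B.3(a) gives

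$$|P_r|\le CL^{23/4}\delta^{-5/4}\le mL^{-4}.\tag{8}$$

For the other actions $|S|\le1$, so (8) holds as well.

Assign bandwidth $\sigma(r)=r$ to $r\ge2$, and $\sigma(1)=1/n$. Define

$$f_{s,a}(g)=\sum_r\sum_{y\in P_r}k_{\sigma(r)}(g,y).$$

If $g\notin S$, each of the at most $2n^2$ terms is at most $e^{-L^2/2}$. Thus $f_{s,a}(g)\le1/20$ outside $S$.

**Most goals are covered.** Call $g$ *exceptional* if, for some $(s,a)$, it lies in $S=S(s,a)$ and $d_S(g)<4L\delta|g-s|$.

Suppose $g\in S$ is not exceptional. If $d_S(g)\le2(L+1)$, take $r=1$ and $y=g$. Otherwise take a dyadic $r\ge2$ with $(L+1)r<d_S(g)\le2(L+1)r$, and take $y\in N_r$ with $|y-g|<r$. In the second case $d_S(y)>Lr$. In both cases,

$$d_S(y)\le(2L+3)r\le4Lr,\qquad|y-s|\le r+\frac{2(L+1)r}{4L\delta}\le\frac r\delta.$$

So $y\in P_r$, and $f_{s,a}(g)\ge e^{-1}$.

Now let $g$ be exceptional, with witness $(s,a)$. Then $g\ne s$, so $a$ moves along an edge. Choose a dyadic $R$ with $R\le|g-s|<2R$. Since $1\le d_S(g)<8L\delta R$, the cell $g$ is $(8L\delta R,R)$-ambiguous. Summing Lemma B.3(b) over $R$, the number of exceptional goals is at most

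$$CL^{11}n^2(L\delta)^{3/4}\le L^{18}n^2m^{-3/5}.$$

If $m\ge L^{12}n^{5/4}$, then $4L\delta n\le1$, and no goal is exceptional.

**Realizing the scores with the sampled features.** Let $q=2L+1$. Write $P(\sigma)=P_r$ if $\sigma=\sigma(r)$, and $P(\sigma)=\emptyset$ for unused bandwidths. Set

$$w_i(s,a)=q\sum_{y\in P(\sigma_i)}\mathbf z_i(y).$$

Then $\langle w(s,a),\mathbf z(g)\rangle$ is the average of the $m$ independent variables

$$X_i=2q\cos(\omega_i^\top g+\theta_i)\sum_{y\in P(\sigma_i)}\cos(\omega_i^\top y+\theta_i).$$

We have $\mathbb E[2\cos(\omega_i^\top x+\theta_i)\cos(\omega_i^\top y+\theta_i)\mid\sigma_i]=k_{\sigma_i}(x,y)$, so $\mathbb EX_i=f_{s,a}(g)$. By (8), $|X_i|\le2qmL^{-4}$. The points of $P(\sigma)$ lie on a lattice of spacing at least $\sigma$, and so

$$\mathbb EX_i^2\le2q^2\max_\sigma\sum_{y,y'\in P(\sigma)}k_\sigma(y,y')\le Cq^2mL^{-4}.$$

By Bernstein's inequality, the average differs from $f_{s,a}(g)$ by more than $1/20$ with probability at most $2e^{-cL^2}$. Take a union bound over $(s,a,g)$. W.o.p., at every state and for every non-exceptional goal, the action with $g\in S(s,a)$ has $\langle w,\mathbf z(g)\rangle>0.3$. For every other action this inner product is at most $0.1$.

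Finally, take $\mu=\varepsilon w$ with $\varepsilon>0$. The inner-product score selects the correct action. The distance score equals

$$2\varepsilon\Big(\langle w,\mathbf z(g)\rangle-\tfrac\varepsilon2\|w\|_2^2\Big)-\|\mathbf z(g)\|_2^2.$$

It selects the same action once $\varepsilon\max_{s,a}\|w(s,a)\|_2^2\le0.1$. ∎

### B.7 Proof of Proposition 4.3

Number the cells in depth-first order and place them, in that order, at equally spaced angles $\vartheta_g$ on a circle. Every subtree occupies an arc, and so does its complement. Hence every nonempty $S(s,a)$ is the set of cells in a proper open arc $(\vartheta-\alpha,\vartheta+\alpha)$ whose endpoints are not cells.

Let $\mathbf z(g)=(\cos\vartheta_g,\sin\vartheta_g,1)$ and $\mu(s,a)=(\cos\vartheta,\sin\vartheta,-\cos\alpha)$. For a blocked move, take $\mu(s,a)=(0,0,-1)$. Then $\langle\mu(s,a),\mathbf z(g)\rangle$ is positive exactly when $g\in S(s,a)$. ∎
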